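# Rates of convergence for density contour clusters - an excess increment approach

Claude

*Autonomous unpublished manuscript*

We give a short proof of the two main theorems of Polonik (1995) on the rate at which excess mass estimators approach density contour clusters, uniformly in the level. As there, the density is bounded and satisfies a margin condition, and the clusters lie in a class $\mathbb C$ which is either a VC-class or has polynomial metric entropy with inclusion. The proof bounds one random variable, the amount by which the increments of the empirical process exceed a given multiple of the distance. It needs no localization into shells and quotes no concentration or maximal inequality. For VC-classes, Polonik's measurability proviso is replaced by an explicit one, which can be dropped for Borel estimators. For the other classes no measurability condition is needed and every entropy exponent is covered.

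*AMS subject classifications.* Primary 62G20; secondary 62H30, 60E15.

*Key words and phrases.* Excess mass, density contour cluster, margin condition, offset process, metric entropy with inclusion.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbf R^d$ with distribution $F$, Lebesgue density $f\le M$ and empirical measure $F_n$. For $\lambda\ge0$ put

$$H_\lambda=F-\lambda\,\mathrm{Leb},\qquad H_{n,\lambda}=F_n-\lambda\,\mathrm{Leb}\qquad(0\cdot\infty=0).$$

The *density contour cluster* $\{f\ge\lambda\}$ maximizes $H_\lambda$. Following Müller and Sawitzki (1987) and Hartigan (1987), one estimates it by a maximizer $\Gamma_n(\lambda)$ of $H_{n,\lambda}$ over a class $\mathbb C$ of measurable sets. The error is measured by $d_F(C,D)=F(C\,\Delta\,D)$. Polonik (1995) obtained rates for this error, uniformly over a set $\Lambda$ of levels, when the clusters lie in $\mathbb C$ and the *margin condition*

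$$\sup_{\lambda\in\Lambda}F\{|f-\lambda|<\eta\}\le c\,\eta^\gamma\qquad\text{for all }\eta>0\tag{1.1}$$

holds. His main results are Theorem 3.6, for VC-classes, and Theorem 3.7, for classes with polynomial metric entropy with inclusion. (We use the numbering of the preprint version.) We reprove both.

Write $\mu_n=F_n-F$ and define the *excess increment over $\mathbb C$ at slope $t>0$* by

$$R_{\mathbb C}(t)=\sup_{C,D\in\mathbb C}\big[\mu_n(C)-\mu_n(D)-t\,d_F(C,D)\big].$$

Thus $\mu_n$ is $t$-Lipschitz on $\mathbb C$ up to the error $R_{\mathbb C}(t)$. The proof consists of three observations.

1. Away from the band $\{|f-\lambda|<2Mt\}$, moving off the cluster lowers $H_\lambda$ with slope at least $2t$. A perturbation of slope $t$ cannot make up for this, so a bound on $R_{\mathbb C}(t)$ for a single $t$ gives the rate at all levels.
2. For a class with few traces, $R_{\mathbb C}(t)$ is bounded by interchanging the points of two samples. This settles VC-classes, and also finite classes.
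3. Bounds of this linear form can be added along a path. Adding the bounds for finite classes of brackets, with the slope doubled at each step, settles the remaining classes.

The only external result used in these steps is Sauer's combinatorial lemma, which serves to count the traces of a VC-class.

Section 2 states the bounds for the excess increment, and Section 3 the rates for $\Gamma_n(\lambda)$. Section 4 records two consequences, for support estimation and for test statistics. The proofs are collected in Section 5.

We end this section with earlier work. Polonik cuts the class into dyadic shells according to distance and applies the exponential inequalities of Alexander (1984) to each shell. The same rates occur in classification (Mammen and Tsybakov (1999), Tsybakov (2004)). There the standard proofs for classes with brackets combine a local maximal inequality, Talagrand's concentration inequality and a decomposition into shells or a weighting. See Massart and Nédélec (2006) for entropy exponents $r<1$, and Han (2021) for $r\ne1$ under a linear margin. The simplified analysis of Grünwald and Mehta (2017) still uses the first two of these tools. For VC-classes the ratio inequalities of Vapnik and Chervonenkis (1974) suffice, as noted by Bousquet and Zhivotovskiy (2019).

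The individual devices used below are known. Subtracting a linear term gives the shifted or offset processes of Wegkamp (2003), Lecué and Mitchell (2012) and Liang, Rakhlin and Sridharan (2015). Closest to us are Zhivotovskiy and Hanneke (2016), who symmetrize such processes over VC-classes, and Zhivotovskiy (2017), who combines them with shells and brackets of a single size. The interchange argument is due to Vapnik and Chervonenkis (1971). Portier (2026) uses it together with Jensen's inequality for an exponential moment, as we do, in a short proof of the ratio inequalities. With a linear offset, his convexity lemma and his separate treatment of the two tails are not needed. The sum in step 3 is chaining with brackets (Dudley (1978)), which Audibert (2004) applied under margin assumptions. Step 1 starts from the identity behind Polonik's Proposition 3.4.

Our contribution is the arrangement. The offset is kept from the first step to the last, over all pairs of sets, so that one elementary lemma yields both theorems and nothing has to be localized.

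## 2. The excess increment over a class of sets

The *traces* of a class $\mathbb A$ on points $x_1,\dots,x_k$ are the vectors $(1_C(x_1),\dots,1_C(x_k))$, $C\in\mathbb A$. We write $P^*$ for outer probability and use the following condition.

**(M)** *For every $k$ and every $b\in\{0,1\}^k$, the set of $(x_1,\dots,x_k)$ on which $\mathbb A$ has the trace $b$ is measurable for the completion of $F^k$.*

Finite classes obviously satisfy (M). So does every *Borel family* $\{C_u:u\in U\}$, where $U$ is a Borel set in a Euclidean space and $\{(u,x):x\in C_u\}$ is Borel. Indeed, the set in (M) is then the projection of a Borel set, and such projections are universally measurable (Kechris (1995), Theorem 21.10). This includes balls, ellipsoids, and unions and differences of a bounded number of them.

**Lemma 2.1:** *Let $\mathbb A$ satisfy (M) and have at most $e^h$ traces on any $2n$ points. Then, for $0<t\le1$,*

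$$P^*\Big(R_{\mathbb A}(t)>\frac{30\,h}{nt}\Big)\le e^{-h}.$$

For larger classes, let $N_I(\varepsilon,\mathbb C,F)$ be the smallest size of a family $\mathbb B$ of measurable sets such that each $C\in\mathbb C$ has a *bracket* $B\subset C\subset B'$ with $B,B'\in\mathbb B$ and $F(B'\setminus B)<\varepsilon$. We say that $\mathbb C$ has *polynomial metric entropy with inclusion* if, for some $A,r>0$,

$$\log N_I(\varepsilon,\mathbb C,F)\le A\,\varepsilon^{-r}\qquad\text{for all }\varepsilon>0.\tag{2.1}$$

**Proposition 2.2:** *Assume (2.1). Let $n^{-1/2}\le t\le1$ and $J=\lfloor\log_2(1/t)\rfloor$. Outside an event of probability at most $(J+1)\exp\{-(nt^2)^{r/(1+r)}\}$ we have*

$$R_{\mathbb C}(t)\le(60A+74)\;n^{-1/(1+r)}\sum_{j=0}^{J}(2^jt)^{(r-1)/(r+1)}.\tag{2.2}$$

**Remark:** The three regimes of Theorem 3.3 below come from this geometric sum. It is dominated by its first term if $r<1$ and by its last term if $r>1$. If $r=1$, all its terms equal $1$.

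## 3. Rates for the empirical λ-clusters

In this section we use the following assumptions, all of which Polonik also makes.

**General assumptions:**

**(A1)** *$f\le M<\infty$, and $\Lambda\subset[0,\infty)$ is closed. For $\lambda\in\Lambda$, the closure $\Gamma(\lambda)$ of $\{f\ge\lambda\}$ belongs to $\mathbb C$ and differs from $\{f\ge\lambda\}$ by a Lebesgue null set.*

**(A2)** *For $\lambda\in\Lambda$, $H_{n,\lambda}$ attains its maximum over $\mathbb C$, and $\Gamma_n(\lambda)$ is any maximizer.*

**(A3)** *The margin condition (1.1) holds with $\gamma>0$.*

Polonik also admits $\gamma=0$. In that case his bounds are trivial, because $d_F\le1$.

The first result holds for every sample.

**Proposition 3.1:** *Let $\eta>0$ and $t=\eta/(2M)$. For all $\lambda\in\Lambda$ and $C\in\mathbb C$,*

$$H_{n,\lambda}(C)-H_{n,\lambda}(\Gamma(\lambda))\le R_{\mathbb C}(t)+2tc\,\eta^\gamma-t\,d_F(C,\Gamma(\lambda)).\tag{3.1}$$

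*Consequently*

$$\sup_{\lambda\in\Lambda}d_F(\Gamma_n(\lambda),\Gamma(\lambda))\le2c\,\eta^\gamma+R_{\mathbb C}(t)/t.\tag{3.2}$$

If a class shatters no set of $v$ points, then it has at most $\sum_{i<v}\binom ki\le(k+1)^v$ traces on any $k$ points (Sauer (1972)). Thus every VC-class satisfies, for some $V\ge1$,

$$\#\{\text{traces of }\mathbb C\text{ on }x_1,\dots,x_k\}\le(k+1)^V\qquad\text{for all }k\text{ and }x_1,\dots,x_k.\tag{3.3}$$

Polonik's $(v,m)$-constructible classes are formed by fixed set operations from $m$ members of a class which shatters no $v$ points. For them one may take $V=mv$.

We call the estimator *Borel* if $\{(X_1,\dots,X_n,\lambda,x):\lambda\in\Lambda,\ x\in\Gamma_n(\lambda)\}$ is a Borel subset of $\mathbf R^{nd+1+d}$.

**Theorem 3.2:** *Let $\mathbb C$ satisfy (3.3). Suppose that $\mathbb C$ satisfies (M) or that the estimator is Borel. Put $\eta_n=(\log n/n)^{1/(2+\gamma)}$. Whenever $n\ge3$ and $\eta_n\le2M$,*

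$$P^*\Big(\sup_{\lambda\in\Lambda}d_F(\Gamma_n(\lambda),\Gamma(\lambda))>(2c+240VM^2)\Big(\frac{\log n}{n}\Big)^{\gamma/(2+\gamma)}\Big)\le(2n+1)^{-V}.$$

**Theorem 3.3:** *Let $\mathbb C$ satisfy (2.1) and put*

$$\eta_n=\begin{cases}n^{-1/(2+(1+r)\gamma)},&r<1,\\ (n^{-1/2}\log n)^{1/(1+\gamma)},&r=1,\\ n^{-1/((1+r)(1+\gamma))},&r>1.\end{cases}$$

*There is a constant $L=L(r,A,M,c)$ such that*

$$P^*\Big(\sup_{\lambda\in\Lambda}d_F(\Gamma_n(\lambda),\Gamma(\lambda))>L\,\eta_n^\gamma\Big)\to0\qquad\text{as }n\to\infty,$$

*and the convergence is faster than any power of $1/n$.*

**Remarks:** (i) These are Polonik's Theorems 3.6 and 3.7. For $r=1$ his factor $\log n$ is improved to $(\log n)^{\gamma/(1+\gamma)}$. The constant $c$ also enters his proof, although his notation for $L$ suppresses it. We do not need his assumptions that $\mathbb C$ is a Glivenko-Cantelli class and consists of closed sets.

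(ii) For VC-classes Polonik assumes Alexander's "$n$-deviation measurability". He does not spell this condition out, and notes that it holds for balls, ellipsoids and their finite unions and differences. We use (M) instead and do not claim that the two conditions are equivalent. Theorem 3.2 covers every choice of maximizers in the classes just named, and every Borel estimator in an arbitrary VC-class. It is silent only about non-Borel choices of maximizers from a class which violates (M). Theorem 3.3 has no such proviso.

**Examples:** Let $\gamma=1$. For balls or ellipsoids the rate is $(\log n/n)^{1/3}$. The closed convex subsets of a fixed compact set in $\mathbf R^d$, $d\ge2$, satisfy (2.1) with $r=(d-1)/2$ (Dudley (1984)). This gives $n^{-2/7}$ for $d=2$ and $n^{-1/4}(\log n)^{1/2}$ for $d=3$.

## 4. Support estimation and differences of excess masses

At level zero a fixed slope suffices, and the assumptions of Section 3 are not needed.

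**Corollary 4.1:** *Let $S\in\mathbb C$ with $F(S)=1$, and let $\Gamma_n(0)$ maximize $F_n$ over $\mathbb C$. With probability tending to one, $d_F(\Gamma_n(0),S)$ is at most $120V\log(2n+1)/n$ under (3.3) and (M), and at most $K(r,A)\,n^{-1/(1+r)}$ under (2.1).*

Polonik's tests for multimodality compare the empirical excess masses $E_{n,\mathbb C}(\lambda)=\sup_{C\in\mathbb C}H_{n,\lambda}(C)$ of two nested classes.

**Corollary 4.2:** *Let (A1) and (A3) hold, and let $\mathbb D\supset\mathbb C$. Suppose that the larger class $\mathbb D$ satisfies either (3.3) and (M), or (2.1). With $\eta_n$ as in Theorem 3.2 or Theorem 3.3, respectively,*

$$\sup_{\lambda\in\Lambda}\big(E_{n,\mathbb D}(\lambda)-E_{n,\mathbb C}(\lambda)\big)=O_{P^*}(\eta_n^{1+\gamma}).$$

## 5. Proofs

### Proofs of Section 2:

**Proof of Lemma 2.1:** Put $\theta=t/10$. Let $g$ range over the functions $1_C-1_D$ with $C,D\in\mathbb A$, and define

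$$\psi_g(x,y)=\theta\,[\,g(x)-g(y)-t\,g(y)^2\,].$$

We first check that

$$\tfrac12\big(e^{\psi_g(x,y)}+e^{\psi_g(y,x)}\big)\le1.\tag{5.1}$$

Call the two exponents $u$ and $v$, and let $s=g(x)^2+g(y)^2$. Then $u+v=-10\theta^2s$. Since $g^2=|g|\le1$ and $t\le1$, we have $|u|\le\theta(|g(x)|+2|g(y)|)$. Hence $|u|\le1$ and $u^2\le5\theta^2s$, and the same holds for $v$. Now (5.1) follows from $e^w\le1+w+w^2$ for $|w|\le1$.

Let $Y_1,\dots,Y_n$ be an independent copy of the sample, and put

$$\Phi=\max_g\ \prod_{i=1}^ne^{\psi_g(X_i,Y_i)}.$$

This is a function of the set of traces of $\mathbb A$ on the $2n$ points, so it is measurable by (M). Its expectation does not change if $X_i$ and $Y_i$ are interchanged for all $i$ in a given subset of $\{1,\dots,n\}$.

Fix the $2n$ points. The functions $g$ have at most $e^{2h}$ different restrictions to them. Bound the maximum by the sum over these restrictions, and average over the $2^n$ subsets. Each summand becomes a product of $n$ factors of the form (5.1), so it is at most $1$. Therefore $E\Phi\le e^{2h}$.

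Finally, let $E_Y$ denote integration over the second sample. For $g=1_C-1_D$,

$$E_Y\sum_{i=1}^n\psi_g(X_i,Y_i)=n\theta\,[\mu_n(C)-\mu_n(D)-t\,d_F(C,D)].$$

By Jensen's inequality, the exponential of this quantity is at most $E_Y\Phi$, whatever $g$ is. Thus $\exp(n\theta R_{\mathbb A}(t))\le E_Y\Phi$ almost surely. Markov's inequality gives $P(E_Y\Phi>e^{3h})\le e^{-h}$, and $3h/(n\theta)=30h/(nt)$. ❏

**Proof of Proposition 2.2:** For $j=0,\dots,J$ put

$$t_j=2^jt,\qquad\varepsilon_j=(nt_j^2)^{-1/(1+r)}.$$

Then $\frac12<t_J\le1$, $\ \varepsilon_j\le1$, $\ \varepsilon_{j-1}\le4\varepsilon_j$ and $\varepsilon_j^{-r}/(nt_j)=t_j\varepsilon_j$.

Let $\mathbb B_j$ be a smallest family providing $\varepsilon_j$-brackets for $\mathbb C$, and let $\mathbb B_{-1}$ be empty. The finite class $\mathbb B_{j-1}\cup\mathbb B_j$ has at most $e^{h_j}$ members, where $h_j=(A+1)\varepsilon_j^{-r}$. Apply Lemma 2.1 to it with slope $t_j$, and write $a=30(A+1)$. Outside an event of probability at most $\sum_je^{-h_j}\le(J+1)\exp(-\varepsilon_0^{-r})$ we obtain, for all $j$,

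$$\mu_n(B)-\mu_n(B')\le t_j\,d_F(B,B')+a\,t_j\varepsilon_j\qquad\text{for }B,B'\in\mathbb B_{j-1}\cup\mathbb B_j.\tag{5.2}$$

Given $C,D\in\mathbb C$, choose $C_j,D_j\in\mathbb B_j$ with $C_j\supset C$ and $D_j\subset D$, at distance at most $\varepsilon_j$ from $C$ and $D$, respectively. We follow the path

$$C,\ C_J,\ \dots,\ C_0,\ D_0,\ \dots,\ D_J,\ D.$$

At the two ends, $F_n(C)\le F_n(C_J)$ and $F_n(D_J)\le F_n(D)$. Hence

$$\mu_n(C)-\mu_n(C_J)\le\varepsilon_J\le2t_J\varepsilon_J,\qquad\mu_n(D_J)-\mu_n(D)\le\varepsilon_J\le2t_J\varepsilon_J.$$

For $1\le j\le J$, the sets at levels $j-1$ and $j$ are at distance at most $\varepsilon_{j-1}+\varepsilon_j\le5\varepsilon_j$. So (5.2) gives

$$\mu_n(C_j)-\mu_n(C_{j-1})\le(a+5)\,t_j\varepsilon_j,\qquad\mu_n(D_{j-1})-\mu_n(D_j)\le(a+5)\,t_j\varepsilon_j.$$

In the middle, $d_F(C_0,D_0)\le d_F(C,D)+2\varepsilon_0$, and (5.2) gives

$$\mu_n(C_0)-\mu_n(D_0)\le t\,d_F(C,D)+(a+2)\,t_0\varepsilon_0.$$

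Adding these inequalities yields $R_{\mathbb C}(t)\le(2a+14)\sum_{j=0}^Jt_j\varepsilon_j$. This is (2.2), because $t_j\varepsilon_j=n^{-1/(1+r)}t_j^{(r-1)/(r+1)}$. ❏

### Proofs of Section 3:

**Proof of Proposition 3.1:** Write $\Gamma=\Gamma(\lambda)$. Almost everywhere, $f-\lambda$ is non-negative on $\Gamma$ and negative off $\Gamma$. Wherever $|f-\lambda|\ge\eta=2tM$, we have $|f-\lambda|\ge2tf$. Hence, by (1.1),

$$H_\lambda(\Gamma)-H_\lambda(C)=\int_{C\,\Delta\,\Gamma}|f-\lambda|\,dx\ \ge\ 2t\,\big(d_F(C,\Gamma)-c\,\eta^\gamma\big).$$

On the other hand, $\mu_n(C)-\mu_n(\Gamma)\le t\,d_F(C,\Gamma)+R_{\mathbb C}(t)$ by definition. Since $H_{n,\lambda}=H_\lambda+\mu_n$, subtraction gives (3.1). For $C=\Gamma_n(\lambda)$ the left side of (3.1) is non-negative, which gives (3.2). ❏

**Proofs of Theorem 3.2 and Theorem 3.3:** Take $t=\eta_n/(2M)$. By (3.2) it suffices to bound $R_{\mathbb C}(t)/t$ by a constant times $\eta_n^\gamma$.

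Under (3.3) and (M), apply Lemma 2.1 with $h=V\log(2n+1)\le2V\log n$. Outside a set of outer probability at most $(2n+1)^{-V}$,

$$\frac{R_{\mathbb C}(t)}t\le\frac{30h}{nt^2}\le240VM^2\,\frac{\log n}{n\eta_n^2}=240VM^2\,\eta_n^\gamma.$$

Under (2.1), $t\to0$ and $nt^2$ grows at least like a positive power of $n$. So Proposition 2.2 applies for large $n$, and its exceptional probability decreases faster than any power of $1/n$. Summing the series in (2.2) gives, with $K=K(r,A,M)$,

$$\frac{R_{\mathbb C}(t)}t\le K\cdot\begin{cases}(n\eta_n^2)^{-1/(1+r)},&r<1,\\ n^{-1/2}(\log n)/\eta_n,&r=1,\\ n^{-1/(1+r)}/\eta_n,&r>1.\end{cases}$$

By the choice of $\eta_n$, the right side equals $K\eta_n^\gamma$ in each case.

It remains to drop (M) in Theorem 3.2 when the estimator is Borel. Replace $\mathbb C$ by the subclass consisting of all possible values of the estimator together with the sets $\Gamma(\lambda)$, $\lambda\in\Lambda$. This preserves (A1), (A2) and (3.3). The values of the estimator form a Borel family by assumption. The sets $\Gamma(\lambda)$ form one too, because $\min\{1,\operatorname{dist}(x,\Gamma(\lambda))\}$ is continuous in $x$ and monotone in $\lambda$, hence jointly Borel. So the subclass satisfies (M). ❏

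### Proofs of Section 4:

**Proof of Corollary 4.1:** Let $C=\Gamma_n(0)$. Since $F(S)=1$ and $F_n(C)\ge F_n(S)$,

$$d_F(C,S)=F(S)-F(C)\le\mu_n(C)-\mu_n(S)\le\tfrac12d_F(C,S)+R_{\mathbb C}(\tfrac12).$$

Thus $d_F(C,S)\le2R_{\mathbb C}(\frac12)$. Apply Lemma 2.1 or Proposition 2.2 with $t=\frac12$. In the latter case the sum in (2.2) has two terms. ❏

**Proof of Corollary 4.2:** We have $E_{n,\mathbb C}(\lambda)\ge H_{n,\lambda}(\Gamma(\lambda))$. Inequality (3.1) does not use (A2), so we may apply it to $\mathbb D$ with $t=\eta_n/(2M)$. It bounds the supremum in question by $t\,(2c\,\eta_n^\gamma+R_{\mathbb D}(t)/t)$. The bracket is $O_{P^*}(\eta_n^\gamma)$ by the proof of Theorems 3.2 and 3.3. ❏
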